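# The number of policies needed for target-sensitive control of Markov and semi-Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** In target-sensitive control, the average reward is penalized by $\theta$ times the semi-variance of the rewards below a target $\tau$. We ask how many policies must be kept in order to have an exactly optimal one for every target. Our models have $n\ge2$ states, at most $A\ge2$ actions per state, regular chains, and rewards and times that are determined by the transition. For fixed $n$ and growing $A$, the worst case is $A^{\lfloor (n+2)/2\rfloor+o(1)}$ out of $A^n$ policies. The exponent is $\lfloor (n+1)/2\rfloor$ if $\theta$ varies instead, and $\lfloor (n+3)/2\rfloor$ if both vary. The lower bounds hold for Markov processes with nearly uniform transition probabilities, and the upper bounds hold for semi-Markov processes. With two actions per state, all $2^n$ policies can be needed. For fixed $A\ge3$, the fraction needed is exponentially small in $n$.

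**Keywords:** target-sensitive, semi-variance, semi-Markov control, parametric optimization, upper bound theorem.

## 1. INTRODUCTION

Risk in a Markov decision process (MDP) can be penalized through the variance [7], through deviations below the mean [2], or through deviations below a target. Gosavi [9] develops the last approach for the MDP and the semi-MDP (SMDP), with the objective

$$\mathsf E(\textit{Revenues})-\theta\,\mathsf{SemiVar}_\tau(\textit{Revenues}).$$

Once $\theta$ and $\tau$ are fixed, this is an average reward problem, and dynamic programming (DP) solves it. A manager who has not yet settled on a target would want more, namely a *menu* of policies that contains an optimal one for every target. The size of the smallest menu limits how far the methods of [9] can be extended in this direction.

Much is known when a parameter enters linearly. Parametric linear programs can have exponentially many solutions [8, 12], and Amenta and Ziegler [1] found the largest order of a planar shadow of a polytope in fixed dimension. For MDPs with two objectives, Etessami et al. [6] give trade-off curves with $n^{\Omega(\log n)}$ corners. Recent work on many reward functions [4, 17] counts the samples needed for approximate optimality. These results do not determine the size of a menu, for two reasons: (i) the polytope of a decision process is special, since it has one group of constraints per state, and (ii) the target enters through piecewise quadratic functions, with up to $n^2A$ kinks in all. Applying McMullen's upper bound theorem [10] between consecutive kinks loses a factor of order $A$.

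We make three contributions.

- We construct MDPs that need $2^{n-e}A^e$ policies, where $e=\lfloor(n+k)/2\rfloor$ and $k=1,2,3$ according to whether $\theta$, $\tau$ or both vary. These MDPs satisfy the convergence condition of [9, Theorem 3] in one step, with an arbitrarily small delta coefficient. Thus DP converges rapidly for each single target.
- We prove that, for fixed $n$, the exponent $e$ cannot be raised, even for SMDPs. For $k=1$ this is a direct use of the upper bound theorem. For $k=2,3$ the main task is to show that the kinks do not affect the exponent.
- We bound the growth in $n$ by $(2\sqrt{A-1})^n$ times a polynomial. Hence $A=2$ is the only case in which every policy can be needed for arbitrarily large $n$.

Section 2 fixes the notation. Sections 3 and 4 contain the lower and upper bounds. Section 5 works out a small example, and Section 6 states what remains open.

## 2. SEMI-VARIANCE AND MENUS

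We use the model of [9, Section 2]. The states are $1,\dots,n$, and each has at most $A$ actions; throughout, $n,A\ge2$. Under action $a$, the transition from $i$ to $j$ has probability $p(i,a,j)$, reward $r(i,a,j)$ and duration $t(i,a,j)>0$. These are given numbers, and an MDP has $t\equiv1$. Policies are stationary and deterministic, and each policy $\mu$ is assumed to have a regular chain, with stationary distribution $\Pi_\mu$.

Let $\bar r(i,a)$ and $\bar t(i,a)$ be the expected reward and duration. With $\{x\}_+=\max(x,0)$, put

$$\bar v(i,a)=\sum_jp(i,a,j)\{\tau t(i,a,j)-r(i,a,j)\}_+^2,\qquad \bar w(i,a)=\bar r(i,a)-\theta\bar v(i,a).$$

For $\theta>0$ and $\tau\in\Re$, a policy is optimal if it maximizes the score

$$\phi_\mu=\frac{\sum_i\Pi_\mu(i)\bar w(i,\mu(i))}{\sum_i\Pi_\mu(i)\bar t(i,\mu(i))}.\tag{1}$$

**Definition 1.** A *menu* for a set of pairs $(\theta,\tau)$ is a set of policies that contains an optimal policy for each pair. We consider three cases:

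- $k=1$: $\tau$ is fixed and $\theta$ ranges over $(0,\infty)$;
- $k=2$: $\theta$ is fixed and $\tau$ ranges over $\Re$;
- $k=3$: both vary.

Let $N_k(n,A)$ be the size of a smallest menu, maximized over all SMDPs as above and over the fixed parameter, if there is one. Put $e=\lfloor(n+k)/2\rfloor$.

We need the following standard result (see [14, Chapters 8 and 11]).

**Theorem 1:** (Bellman equation) For any real numbers $g(i,a)$, there exist $\phi\in\Re$ and $\vec h\in\Re^n$ with $h(n)=0$ such that

$$h(i)+\phi\,\bar t(i,a)-\sum_jp(i,a,j)h(j)\ \ge\ g(i,a)\quad\text{for all }(i,a),\tag{2}$$

with equality for at least one action in each state. For any policy, its $n$ equations in (2), together with $h(n)=0$, have a unique solution.

Take any solution of (2) with an equality in each state. Multiplying by $\Pi_\mu(i)>0$ and summing shows that $\mu$ is optimal for the rewards $g$, used in place of $\bar w$ in (1), exactly when all its actions attain equality.

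In an MDP, the optimal policies are unchanged if we add a common constant to all rewards. They are also unchanged if we add a *shaping term* $\xi(i)-\sum_jp(i,a,j)\xi(j)$ (see [13]), since such a term has mean zero under every $\Pi_\mu$.

## 3. LOWER BOUNDS

We first build a system of maxima with many patterns of maximizers, and then turn it into an MDP with one state per maximum.

**Definition 2.** A *cascade* is a system

$$x_i=\max_a\Big[g(i,a)+\sum_{j<i}c(i,a,j)x_j\Big],\qquad i=1,\dots,q,$$

with at most $A$ terms in each maximum. The numbers $g(i,a)$ are its *offsets*. If every maximizer is unique, the tuple of maximizers is its *selection*.

The next lemma uses repeated folding of an interval, an idea familiar from [1, 11, 16]. The point here is to obtain $2A$ folds from only two maxima.

**Lemma 1:** For each $q\ge0$, there is a cascade of $q$ equations, with offsets affine in an input $z$, that has at least $F(q)=2^{\lfloor q/2\rfloor}A^{\lceil q/2\rceil}$ different selections as $z$ ranges over $(0,A)$.

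**Proof:** The case $q=0$ is trivial. Let

$$x_1=\max_{1\le a\le A}\big[(2a-1)z-a(a-1)\big].$$

The $a$th term equals $z^2-(z-a+1)(z-a)$, so it is the unique maximum on $(a-1,a)$. This settles $q=1$. It also shows that, on $[0,A]$, $x_1$ is the piecewise linear interpolant of $z^2$ at the integers.

Next, define

$$f_b=x_1-2bz+b^2\quad(1\le b<A),\qquad f_A=\frac{Az-x_1}{A-1},\qquad x_2=\max_{1\le b\le A}(-f_b).$$

For $b<A$, the function $f_b$ interpolates $(z-b)^2$. It therefore equals $|z-b|$ when $|z-b|\le1$, and is at least 1 otherwise. Similarly, $f_A$ interpolates $z(A-z)/(A-1)$. It equals the distance from $z$ to $\{0,A\}$ when that distance is at most 1, and is at least 1 otherwise. Hence $-x_2$ is the distance from $z$ to the nearest integer.

Consider the $2A$ intervals $(l/2,(l+1)/2)$, $0\le l<2A$. On each of them the maximizers are unique: $a=\lceil z\rceil$, and $b$ is the integer nearest to $z$, with 0 read as $A$. Since $A\ge2$, different intervals give different pairs $(a,b)$. Moreover, $z'=-2Ax_2$ ranges over all of $(0,A)$ on each interval. For $q\ge2$, use $z'$ as the input of the cascade with $q-2$ equations. This gives $2A\,F(q-2)=F(q)$ selections. □

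**Lemma 2:** Fix $\delta\in(0,1)$ and the coefficients $c$ of a cascade with $n$ equations. There exist probabilities $p(i,a,j)\ge(1-\delta)/n$ and weights $\lambda(i,a)>0$, with $\lambda(1,a)=1$, that have the following property. For any offsets $g$ that give a selection, this selection is the unique optimal policy of the MDP with rewards $\lambda(i,a)g(i,a)$.

**Proof:** For a small $\varepsilon>0$, put

$$c'(i,a,j)=\varepsilon^{i-j}c(i,a,j),\qquad s(i,a)=1-\sum_{j<i}c'(i,a,j),\qquad\lambda(i,a)=\frac{\varepsilon^{i-1}}{s(i,a)},$$

and

$$p(i,a,j)=\frac1n+\begin{cases}c'(i,a,j)/s(i,a),&j<i,\\ 1-1/s(i,a),&j=i,\\ 0,&j>i.\end{cases}\tag{3}$$

Each row sums to 1 and tends to the uniform row as $\varepsilon\to0$. Set $h(i)=\varepsilon^{i-1}x_i$ and $\phi=\frac1n\sum_jh(j)$. The left side of (2) is then

$$\frac{h(i)-\sum_{j<i}c'(i,a,j)h(j)}{s(i,a)}=\lambda(i,a)\Big[x_i-\sum_{j<i}c(i,a,j)x_j\Big].$$

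This is at least $\lambda(i,a)g(i,a)$, with equality exactly at the maximizers. □

**Theorem 2:** Let $k\in\{1,2,3\}$ and $\delta\in(0,1)$, and prescribe any value for the fixed parameter, if there is one. There is an MDP with all $p(i,a,j)\ge(1-\delta)/n$ in which at least $2^{n-e}A^e$ policies are each uniquely optimal for some value of the varying parameters. In particular,

$$N_k(n,A)\ge2^{n-e}A^e.$$

**Proof:** We abbreviate $p(i,a,1)$ to $p_1$. Except at one state in the last case, the pair $(i,a)$ earns a low reward $\rho=\rho(i,a)$ on entering state 1, and a high reward $R=R(i,a)$ on entering any other state. When $\rho\le\tau\le R$,

$$\bar w(i,a)=p_1\rho+(1-p_1)R-\theta p_1(\tau-\rho)^2.\tag{4}$$

*Case $k=1$.* Apply Lemmas 1 and 2 with $q=n$ and $z=\theta$. The required rewards have the form $\beta-\alpha\theta$, where $\alpha$ and $\beta$ depend only on $(i,a)$. Choose $E$ with $\alpha+E>0$ for all $(i,a)$, and define $\rho$ and $R$ by

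$$\rho=\tau-\sqrt{(\alpha+E)/p_1},\qquad p_1\rho+(1-p_1)R=\beta+E'.$$

Take $E'$ so large that every $R\ge\tau$. Then (4) is the required reward plus the common term $E'-E\theta$. We obtain $F(n)=2^{n-e}A^e$ policies.

*Case $k=2$.* Begin the cascade with

$$x_1=\max_{1\le a\le A}\big[-\theta(\tau-a)^2\big].$$

As $\tau$ ranges over $(a,a+\frac12)$, the unique maximizer is $a$, and $z=-4Ax_1/\theta$ ranges over $(0,A)$. Use this $z$ as the input of the cascade of Lemma 1 with $q=n-1$. The combined cascade has at least $A\,F(n-1)=2^{n-e}A^e$ selections for $\tau\in[0,A+1]$. Only the offsets of its first equation depend on $\tau$.

Apply Lemma 2. To the resulting rewards, add the shaping term with $\xi(1)=\theta\tau^2$ and $\xi(j)=0$ for $j>1$, and add the common term $E-2\theta A\tau$. The rewards become

$$-\theta p_1\tau^2+2\theta(\alpha-A)\tau+\beta+E,\tag{5}$$

where $\alpha(1,a)=a$, $\alpha(i,a)=0$ for $i>1$, and $\beta(i,a)$ does not depend on $\tau$. Define $\rho$ and $R$ by

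$$\rho=(\alpha-A)/p_1\le0,\qquad p_1\rho+(1-p_1)R-\theta p_1\rho^2=\beta+E.$$

Take $E$ so large that every $R\ge A+1$. Then (4) equals (5) on $[0,A+1]$, as required.

*Case $k=3$.* For $n=2$ the previous case suffices, so let $n\ge3$. Repeat that construction with $\theta=1$ and $q=n-2$, appending the equation $x_n=0$ with a single action. It gives $A\,F(n-2)$ policies, each uniquely optimal at some target in $[0,A+1]$. Fix one such target per policy. By continuity, these policies remain uniquely optimal at their targets for all $\theta$ in an interval around 1. Choose $\theta_1<\dots<\theta_A$ in that interval.

By (3), state $n$ has uniform transitions, and every action enters state $n$ with probability $1/n$. Thus $\Pi_\mu(n)=1/n$ for all $\mu$. Replace the action of state $n$ by $A$ actions with the same transitions. By (1), the choice at state $n$ is then optimized separately from all other choices.

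Take $E>2\theta_A$, $d_a=\sqrt{n(E-2\theta_a)/2}$ and $L\ge\max_ad_a$. Set

$$r(n,a,1)=-L-d_a,\qquad r(n,a,2)=-L+d_a.$$

For a large $E'$, the other $n-2$ rewards can be chosen to be at least $A+1$ and to give $\bar r(n,a)=E'-\theta_a^2$. For $\tau\in[0,A+1]$, we then have

$$\bar w(n,a)=2\theta\theta_a-\theta_a^2+E'-\theta E-\frac{2\theta}{n}(\tau+L)^2.$$

At $\theta=\theta_a$, action $a$ is the unique best choice. We obtain $A^2F(n-2)=2^{n-e}A^e$ policies. □

Any two transition rows in these examples share mass at least $1-\delta$. The delta coefficient in [9, Theorem 3] is therefore at most $\delta$, with $M=1$.

## 4. UPPER BOUNDS

We now allow general SMDPs. Call a finite system of linear inequalities *nondegenerate* if, at every feasible point, the inequalities that hold with equality have linearly independent normals. A set of inequalities is *tight* if all its members hold with equality at a common feasible point. If the feasible set of a nondegenerate system is nonempty and bounded, it is a simple polytope, and the tight sets correspond to its nonempty faces. Lemmas 3 and 4 in the Appendix supply the geometric facts that we need.

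**Reduction to tight sets:** Divide the objective by $\theta$ and write $\eta=1/\theta$. With $h(n)=0$, the inequalities (2) become

$$h(i)+\phi\,\bar t(i,a)-\sum_jp(i,a,j)h(j)-\eta\,\bar r(i,a)\ \ge\ -\bar v(i,a).\tag{6}$$

Let $\vec y$ consist of $\phi,h(1),\dots,h(n-1)$, together with $\eta$ if $\theta$ varies.

Fix a large $B$ and an $\varepsilon\in(0,1)$, and consider $0<\eta\le B$ and $|\tau|\le B$. The kinks $r(i,a,j)/t(i,a,j)$ cut $[-B,B]$ into at most $n^2A+1$ closed intervals, called *cells*. The kinks of a single pair $(i,a)$ cut it into at most $n+1$ closed intervals, on each of which $\bar v(i,a)$ is a polynomial of degree at most two. We call inequality (6), written with one of these polynomials, a *piece*, and we call the corresponding interval its *range*. The number $m=n(n+1)A$ bounds both the number of cells and the number of pieces.

Add a constant from $(0,\varepsilon)$ to the right side of each piece, so that the constants for one pair $(i,a)$ decrease from left to right. Passing a kink from left to right adds a nonnegative multiple of a square to the polynomial for $\bar v$. Hence:

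**(P)** For every real $\tau$, a piece implies each piece of the same pair $(i,a)$ whose range lies further to the right.

Confine $\vec y$ to a cube so large that it contains the solutions of the equations of every policy, for all these parameters and perturbations. Such a cube exists by Theorem 1.

For $k=2,3$, replace $\tau^2$ by a new variable $\sigma$. The pieces become linear inequalities in $(\vec y,\tau,\sigma)\in\Re^d$, where $d=n+k$. For an interval $U=[u,u']$, let $\Delta(U)$ be the triangle in the $(\tau,\sigma)$-plane with vertices

$$(u,u^2),\qquad\big(\tfrac12(u+u'),uu'\big),\qquad(u',u'^2).\tag{7}$$

If $U$ is a union of consecutive cells, let $Q(U)$ be the system formed by the cube, the three sides of $\Delta(U)$, and the pieces whose ranges contain $U$. For $k=1$, take the cube and the pieces of one cell containing the fixed $\tau$, and substitute that value. This gives a single system in $\Re^d$, again with $d=n+k$.

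We choose the added constants so that any set of pieces, together with the cube, is nondegenerate in each of two situations:

- when it is combined with the sides of one triangle $\Delta(U)$, where $U$ is a union of consecutive cells;
- when $(\tau,\sigma)=(u,u^2)$ is substituted, where $u$ is an endpoint of a cell or the fixed target.

This is possible. Sides of the cube and of one triangle that meet at a point have independent normals, so any dependence among equalities involves a piece. It therefore imposes a nontrivial linear equation on the constants, and there are only finitely many such equations to avoid.

Let $\mathscr M$ be the set of policies whose $n$ pieces hold with equality at a feasible point of $Q(J)$ with $\sigma=\tau^2$, for some cell $J$. For $k=1$, use the single system instead. By Theorem 1 and Lemma 4(a), $\mathscr M$ contains an optimal policy for the perturbed rewards at every parameter pair considered. That policy maximizes $\phi_\mu/\theta$ to within $\varepsilon/\min_{i,a}\bar t(i,a)$.

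Now let $B\to\infty$ and $\varepsilon\to0$ along a sequence. Some set $\mathscr M$ occurs infinitely often, and that set is a menu. It therefore suffices to bound $|\mathscr M|$ independently of $B$ and $\varepsilon$.

**Theorem 3:** There is a constant $C_n$, depending only on $n$, for which the following hold.

(a). If $k=1$ or $n+k$ is even, then $N_k(n,A)\le C_nA^e$.

(b). In all cases, $N_k(n,A)\le A^e\,2^{C_n\sqrt{\log A}}$.

**Proof:** Implied constants depend only on $n$. Every system below has $O(m)$ inequalities, and $e=\lfloor d/2\rfloor$.

(a). For $k=1$, different members of $\mathscr M$ give different tight sets of one system, and Lemma 3 applies.

Let $k\in\{2,3\}$ and let $d$ be even. List the pieces so that the right endpoints of their ranges are nonincreasing. Let $Q_l$ consist of the cube, the sides of $\Delta([-B,B])$, and the first $l$ pieces.

Take $\mu\in\mathscr M$, with its cell $J$ and its point, and let $l$ be the largest index among its $n$ pieces. Any piece with index at most $l$ has a range that either contains $J$ or lies to the right of $J$. By (P), the point satisfies all these pieces. Hence the pieces of $\mu$ form a tight set of $Q_l$ that contains piece $l$.

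Imposing equality in piece $l$ leaves a nondegenerate system in dimension $d-1$. By Lemma 3, it has $O(m^{\lfloor(d-1)/2\rfloor})=O(m^{e-1})$ tight sets. Summing over $l$ gives $|\mathscr M|=O(m^e)$.

(b). We may assume that $k\in\{2,3\}$. We group the cells as in a segment tree [5]. Put $H=\lceil\sqrt{\log_2m}\,\rceil$ and $b=2^H$, so that $b^H\ge m$. At level $l=0,\dots,H$, divide the cells into blocks of $b^{H-l}$ consecutive cells, where the last block may be shorter. Level 0 consists of $[-B,B]$, and level $H$ consists of the cells. Each block has at most $b$ children.

Let $f(U)$ be the number of tight sets of $Q(U)$, and let $T_l$ be the sum of $f(U)$ over level $l$. Then $|\mathscr M|\le T_H$, and Lemma 3 gives $T_0=O(m^e)$. Let $m_U$ be the number of pieces whose range has an endpoint in the interior of $U$. We claim that

$$\sum_{U'\text{ child of }U}f(U')=O\big(f(U)+b(1+m_U)m^{e-1}\big).\tag{8}$$

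By Lemma 3, it suffices to count the pairs $(U',S)$ in which $S$ is a tight set of $Q(U')$ of size $e$.

Suppose first that $S$ contains a side of $\Delta(U')$ or a piece absent from $Q(U)$. There are at most $3+m_U$ such inequalities for each child. These pairs therefore number $O(b(1+m_U)m^{e-1})$.

In the remaining pairs, $S$ consists of sides of the cube and pieces of $Q(U)$. By Lemma 4(a), every feasible point of $Q(U')$ is feasible for $Q(U)$. Thus $S$ defines a face of $Q(U)$, and the projection $G_S$ of this face to the $(\tau,\sigma)$-plane meets $\Delta(U')$.

Let $\nu_S$ be the number of vertices of $G_S$. Let $\kappa_S$ be the number of endpoints $u$ of children for which $(u,u^2)\in G_S$. By Lemma 4(b), $S$ occurs with at most $6\nu_S+\kappa_S$ children.

Each vertex of $G_S$ is the image of a vertex of $Q(U)$ on that face, and each vertex of $Q(U)$ lies on $2^d$ faces. Hence $\sum_S\nu_S\le2^df(U)$.

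For a fixed endpoint $u$, each $S$ with $(u,u^2)\in G_S$ is a tight set of the system obtained from the cube and the pieces of $Q(U)$ by substituting this point. That system has dimension $d-2$, so it has $O(m^{e-1})$ tight sets by Lemma 3. There are at most $b+1$ endpoints, so $\sum_S\kappa_S=O(bm^{e-1})$. This proves (8).

Each level has at most $m$ blocks, and their numbers $m_U$ sum to at most $2m$. Hence, for some $C\ge1$ depending only on $n$,

$$T_0\le Cm^e,\qquad T_{l+1}\le C(T_l+3bm^e).$$

By induction, $T_l\le(4C)^{l+1}bm^e$. Taking $l=H$ gives $|\mathscr M|\le m^e2^{O(\sqrt{\log m})}$. □

Theorems 2 and 3 together show that, for each fixed $n\ge2$ and each $k\in\{1,2,3\}$,

$$\lim_{A\to\infty}\frac{\log N_k(n,A)}{\log A}=\Big\lfloor\frac{n+k}2\Big\rfloor.\tag{9}$$

**Many states:** The constants in Theorem 3 grow with $n$. To control that growth, we use the fact that a policy has exactly one action per state, together with the triangular criterion for linear independence (see [3]).

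**Theorem 4:** There is an absolute constant $C$ such that, for $k=1,2,3$,

$$N_k(n,A)\le Cn^5A^4\big(2\sqrt{A-1}\big)^n.$$

**Proof:** A menu for $k=3$ also serves the other cases, so let $d=n+3$. For each $\mu\in\mathscr M$, there is a cell $J$ and a vertex of $Q(J)$ whose tight set consists of the $n$ pieces of $\mu$ and a set $Z$ of three further inequalities. There are $O(n^2A)$ choices of $J$ and $O((nA)^3)$ choices of $Z$, with absolute implied constants.

Fix $J$ and $Z$. The corresponding policies are distinct vertices of the simple $n$-dimensional polytope on which $Z$ holds with equality. Choose a linear height function that separates its vertices. By Lemma 3, each such $\mu$ is the lowest or the highest vertex of the face defined by its pieces at some set $S_\mu$ of $\lfloor n/2\rfloor$ states.

Consider the policies of the "lowest" kind. For an arbitrary policy $\pi$, let $\chi_\mu(\pi)$ be 1 if $\pi$ agrees with $\mu$ on $S_\mu$, and 0 otherwise. Then $\chi_\mu(\mu)=1$, while $\chi_\mu(\pi)=0$ for every lower policy $\pi$ of this class. The functions $\chi_\mu$ are therefore linearly independent.

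Mark one action in each state. Its indicator is 1 minus the sum of the indicators of the other actions of that state. Hence every $\chi_\mu$ is a linear combination of products of at most $\lfloor n/2\rfloor$ indicators of unmarked actions, taken in distinct states. The number of these products is at most

$$\sum_{j\le n/2}\binom nj(A-1)^j\le2^n(A-1)^{n/2}.$$

The same bound holds for the "highest" kind. Summing over $J$ and $Z$ completes the proof. □

For $A\ge3$ we have $2\sqrt{A-1}<A$, so $N_k(n,A)/A^n$ decays exponentially in $n$. For $A=2$, Theorem 2 gives $N_k(n,2)=2^n$.

## 5. A NUMERICAL EXAMPLE

For $n=2$, Theorem 2 says that all $A^2$ policies can be needed as the target alone varies. Table 1 gives such an MDP with $A=3$ and $\theta=1$.

| $(i,a)$ | $p(i,a,1)$ | $r(i,a,1)$ | $r(i,a,2)$ |
|---|---|---|---|
| (1,1) | 1/2 | −24 | 904 |
| (1,2) | 1/2 | −12 | 388 |
| (1,3) | 1/2 | 0 | 16 |
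| (2,1) | 3/4 | −16 | 1424.5 |
| (2,2) | 1/2 | −24 | 904 |
| (2,3) | 1/4 | −48 | 986 |

Table 1: A two-state MDP in which every policy is needed

Let $0\le\tau\le16$, and put $D=(\tau-6(a-1))^2$. By (1), the score of the policy $(a,b)$ is

$$\phi_{(a,b)}=152-24\tau+\begin{cases}\frac1{20}-\frac35D,&b=1,\\[2pt] -\frac12D,&b=2,\\[2pt] -\frac13-\frac13D,&b=3.\end{cases}$$

The best $a$ minimizes $D$. The best $b$ is 1 if $D<\frac12$, 2 if $\frac12<D<2$, and 3 if $D>2$. This gives Table 2.

| $\tau$ | 0 | 1 | 2 | 6 | 7 | 8 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|
| Policy | (1,1) | (1,2) | (1,3) | (2,1) | (2,2) | (2,3) | (3,1) | (3,2) | (3,3) |

Table 2: The unique optimal policy at nine targets

## 6. CONCLUSIONS

Fixing the target in advance, as in [9], saves a great deal. A method that lists optimal policies for all targets may have to list $(2A)^{n/2}$ of them or more, however fast the chains mix. For a fixed number of states, (9) gives the exact exponent in $A$. Our examples have unit transition times, and those in which the target varies cross no kink, so neither feature raises the exponent. These results concern exact optimality. The score differences in the examples can be very small, and over a bounded range of targets a grid gives an approximately optimal menu.

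Two questions remain open. We do not know whether the factor $2^{C_n\sqrt{\log A}}$ can be removed when $k\ge2$ and $n+k$ is odd. For fixed $A\ge3$, we have also not determined the exponential growth rate in $n$, which lies between $\sqrt{2A}$ and $2\sqrt{A-1}$.

## APPENDIX A

The first lemma is Seidel's argument [15] for the asymptotic upper bound theorem.

**Lemma 3:** Let a nondegenerate system of $m$ inequalities have a bounded feasible set in $\Re^d$, and choose a linear height function that separates the vertices. Every vertex is the lowest or the highest vertex of the face defined by some tight set of size $\lfloor d/2\rfloor$. Consequently, the number of tight sets is at most $2^{d+1}$ times the number of tight sets of that size, and hence at most $2^{d+1}m^{\lfloor d/2\rfloor}$.

**Proof:** We may assume that the feasible set is nonempty. Among the $d$ edges at a vertex, some $\lceil d/2\rceil$ all go up or all go down. They span a face defined by $\lfloor d/2\rfloor$ inequalities. The vertex is a local, and hence a global, extremum of the height on that face. Each face arises in this way from at most two vertices. Finally, every tight set is a subset of the $d$ inequalities that hold with equality at some vertex. □

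**Lemma 4:** The triangles in (7) have the following properties.

(a). $\Delta(U)$ contains $(\tau,\tau^2)$ for every $\tau\in U$, and it contains $\Delta(U')$ for every interval $U'\subseteq U$.

(b). Let $u_0<\dots<u_b$. Let $G$ be a convex polygon, possibly a segment or a point, that has $\nu$ vertices and contains $\kappa$ of the points $(u_l,u_l^2)$. Then $G$ meets at most $6\nu+\kappa$ of the triangles $\Delta([u_{l-1},u_l])$.

**Proof:** (a). The map $(s,s')\mapsto(\frac12(s+s'),ss')$ is symmetric and affine in each argument. For $s,s'\in U$, its value is therefore a convex combination of the three points in (7). Both assertions follow.

(b). We first show that a line meets at most six of the triangles. Write the line as $\ell=0$ with $\ell$ affine, and put $q(\tau)=\ell(\tau,\tau^2)$. This is a nonconstant polynomial of degree at most two. The values of $\ell$ at the vertices in (7) are $q(u)$, $q(u')$ and

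$$q(u)+\tfrac12(u'-u)q'(u)=q(u')-\tfrac12(u'-u)q'(u').$$

Suppose that neither $q$ nor $q'$ vanishes on $[u,u']$. Then the first two values have the same sign, and the third lies between them, so the line misses the triangle. The polynomials $q$ and $q'$ have at most three zeros in all, and each zero lies in at most two of the intervals. This proves the assertion about lines.

At most $\kappa$ of the triangles have their left vertex in $G$. Any other triangle that meets $G$ also has a point outside $G$, so it meets the boundary of $G$. That boundary is covered by $\nu$ lines, which meet at most $6\nu$ triangles. □
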